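\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\So}{\mathcal{S}_0}
\newcommand{\Sh}{\widehat{\mathcal{S}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\wh}{\widehat}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Information-Matched Knockoffs: Controlled Feature Selection for the Sparse Cox Model with Sub-Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The false discovery rate (FDR) guarantee for knockoffs in the Cox model requires exact knockoffs, whereas applications often use Gaussian knockoffs that match only the covariance of the covariates. We show that this can be the wrong matrix to match. Consider Gaussian covariates multiplied by a bounded random scale, with exponential survival and censoring times. If more than half of the subjects are censored, the FDR of the Lasso knockoff filter tends to one over a range of penalties that admit many noise variables. We propose to match the Fisher information per failure instead. Let $k$ be the number of relevant covariates plus a bound on the expected number of noise scores above the penalty. Suppose that the information is known and well conditioned and that the coefficient vector has bounded norm. Then the following hold, up to logarithmic factors, for every sub-Gaussian covariate distribution and every conditionally independent censoring mechanism. If $k\ll n^{1/6}$, the FDR is asymptotically at most the target level $q$. If $k\ll n$, the false discoveries exceed a fraction $q+o(1)$ of all discoveries by at most $1+k^2/n$, with probability tending to one. We also quantify the effect of estimating the information, prove that the power tends to one under a signal strength condition, and retain finite-sample control for Gaussian covariates when censoring depends only on the relevant ones. The main tool is a coupling of the entire Cox Lasso solution with that of a Gaussian quadratic problem.
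\end{abstract}

\textit{Running title}: Information-matched knockoffs

\section{Introduction}

The Cox model (Cox, 1972) is the standard way to relate a censored survival time to covariates. When the covariates are numerous, it is usually fitted with an $L_1$ penalty (Tibshirani, 1997; Huang et al., 2013). The selected set then tends to contain many irrelevant covariates, and one would like to control the false discovery rate (FDR) of Benjamini and Hochberg (1995).

Knockoffs (Barber and Cand\`es, 2015; Cand\`es et al., 2018) do this by letting each covariate compete with a synthetic copy. Li, Yu and Zhao (2023) combined them with the Cox Lasso. They proved finite-sample FDR control for their procedure, CoxKnockoff, when the knockoffs are exact and censoring does not involve the irrelevant covariates. Exact knockoffs require the covariate distribution. Their numerical work therefore uses second-order knockoffs, which match only the mean and the covariance. It reports FDR control even for multivariate $t$ covariates, at censoring rates of $20\%$ and $40\%$.

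There is a growing theory of inexact knockoffs. The results of Barber et al.\ (2020) and Fan, Gao and Lv (2025) are informative when the working distribution is close to the true one. Fan, Gao, Lv and Xu (2025) justified second-order knockoffs for non-Gaussian covariates in uncensored regression with additive noise, for marginal correlation and regression coefficient statistics. On the other hand, Romano et al.\ (2020) observed in simulations that second-order knockoffs can fail for multivariate $t$ covariates. For the Cox model, Zhang et al.\ (2026) obtained asymptotic FDR control by data splitting and the debiased Lasso, assuming bounded covariates and a sparse inverse information matrix. They note that knockoffs lack guarantees when censoring depends on irrelevant covariates.

None of these results says whether CoxKnockoff with Gaussian knockoffs is valid, or how it should be changed if it is not. We make three contributions.

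First, we identify the matrix that Gaussian knockoffs should match. It is the covariance of the covariates among subjects who fail at the same time, which equals the Fisher information per failure. With this choice, and under conditions on sparsity, coefficient norm and eigenvalues, we bound the false discoveries for all sub-Gaussian covariate distributions and all conditionally independent censoring mechanisms. In fixed dimension such a choice is natural, since knockoffs can be built from any Gaussian estimator with known covariance (Li and Fithian, 2021). Our results concern the Lasso coefficient difference itself, without debiasing, and allow $p\gg n$. They give asymptotic FDR control with no condition on the signals up to sparsity $n^{1/6}$, and up to sparsity $n$ when there are sufficiently many discoveries. Here and in the next paragraph we ignore logarithmic factors.

Second, under the same conditions we couple the rescaled Cox Lasso with the solution of a Gaussian quadratic problem. The Euclidean error is $k/\sqrt n$, where $k$ is the effective sparsity defined in \eqref{eq:k}. This is a high-dimensional counterpart of the limit theorem of Knight and Fu (2000). The universality theorems of Han and Shen (2023) and Lahiry and Sur (2024) treat linear models with independent or block-independent covariates, and the approximation of Choudhury and Das (2026) for generalized linear models uses an irrepresentable condition. We need neither type of assumption.

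Third, we find a threshold for ordinary second-order knockoffs. In the elliptical design of Li et al.\ (2023), they match the information on the irrelevant covariates exactly when the censoring rate is $50\%$. When the random scale is bounded, the covariance is the identity and the penalty lies in a suitable range, their FDR tends to zero below this rate and to one above it. The failure extends to all well-conditioned correlation matrices.

Section~\ref{sec:method} describes the model and the method. Section~\ref{sec:theory} states the results on FDR, power and Gaussian approximation, and Section~\ref{sec:ell} treats the elliptical design. The Supporting Information contains the proofs.

\section{Controlled feature selection with Gaussian knockoffs}\label{sec:method}

\subsection{Model Setting}

Given covariates $x\in\R^p$, the survival time $T$ has hazard $h_0(t)\exp(\beta_0^\top x)$. The cumulative baseline hazard $\Lambda$ is finite and tends to infinity. The censoring time $U$ is independent of $T$ given $x$ and is otherwise arbitrary. We observe $n$ independent copies of $(Y,\delta,x)$, where $Y=\min(T,U)$ and $\delta=I(T\le U)$.

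Let $\So=\{j:\beta_{0j}\ne0\}$ and $s_0=|\So|$. The indices in $\So^c=\{1,\dots,p\}\setminus\So$ are called null. For a selected set $\Sh$, put
\[
\mathrm{FDP}=\frac{|\Sh\cap\So^c|}{|\Sh|\vee1},\qquad \mathrm{FDR}=\E(\mathrm{FDP}),\qquad \mathrm{power}=\E\frac{|\Sh\cap\So|}{s_0}.
\]
We write $\|\cdot\|$ for the Euclidean and operator norms, $\mathbf e_j$ for the $j$th coordinate vector, $v^{\otimes2}=vv^\top$, and $L=\log(np)$.

\subsection{Gaussian Knockoffs}

Take a positive definite matrix $\Omega$ and a positive diagonal matrix $D$ such that $Q=2D-D\Omega D$ is positive definite. The Gaussian knockoff of $x$ is
\begin{equation}\label{eq:ko}
\widetilde x=x-D\Omega x+Q^{1/2}N,
\end{equation}
where $N$ is standard normal and independent of the data. If $x\sim N(0,\Omega^{-1})$, the law of $z=(x^\top,\widetilde x^\top)^\top$ is unchanged when any $x_j$ and $\widetilde x_j$ are swapped (Cand\`es et al., 2018). Second-order knockoffs use $\Omega=\cov(x)^{-1}$. Shifting $z$ by a constant does not affect the partial likelihood, so we assume $\E x=0$.

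Let $\pi=\PP(\delta=1)$ and define
\begin{equation}\label{eq:Gamma}
\Gamma=\E\{\cov(x\mid Y,\delta=1)\mid\delta=1\}.
\end{equation}
The law of $x$ given failure at time $t$ is its hazard-weighted law in the risk set at $t$. Hence $\pi\Gamma$ is the usual information matrix of the Cox model. The information matrix of $z$ is
\begin{equation}\label{eq:H}
H=\E\{\delta\cov(z\mid Y,\delta=1)\}=\pi\begin{pmatrix}\Gamma&\Gamma(I-\Omega D)\\(I-D\Omega)\Gamma&(I-D\Omega)\Gamma(I-\Omega D)+Q\end{pmatrix}.
\end{equation}

\begin{proposition}\label{prop:match}
The matrix $H$ is invariant under swapping coordinates $j$ and $j+p$ if and only if $\Gamma\Omega\mathbf e_j=\mathbf e_j$.
\end{proposition}

Only null swaps matter for the FDR. For invertible $\Gamma$, we therefore measure the mismatch by the operator norm of the null columns,
\[
\eps=\|(\Omega-\Gamma^{-1})_{\cdot,\So^c}\|.
\]

\subsection{Our Methodology: Information Matching}

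The method differs from CoxKnockoff only in its first step.

{\bf Step 1. Construct knockoff variables.} Generate \eqref{eq:ko} with $\Omega$ equal to $\Gamma^{-1}$, or to an estimate of it from an independent sample. One admissible choice of $D$ is $\|\Omega\|^{-1}I$. The matrix $\Gamma$ can be estimated without fitting the model. Let $x_{(1)},x_{(2)},\dots$ be the covariates of the observed failures in time order, and let $m$ be half their number, rounded down. Put
\begin{equation}\label{eq:Ghat}
\wh\Gamma=\frac1{2m}\sum_{l=1}^m(x_{(2l)}-x_{(2l-1)})^{\otimes2}.
\end{equation}
This is the two-point slicing estimator of Hsing and Carroll (1992), applied to the failures.

{\bf Step 2. Calculate statistics.} Compute
\begin{equation}\label{eq:lasso}
\wh b=\argmin_{b\in\R^{2p}}\Big\{-\ell(b)+\frac{\lambda}{\sqrt n}\|b\|_1\Big\},\qquad
\ell(b)=\frac1n\sum_{l=1}^n\delta_l\Big\{b^\top z_l-\log\sum_{i:Y_i\ge Y_l}e^{b^\top z_i}\Big\},
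\end{equation}
taking the minimizer of least norm if there are several. The penalty $\lambda>0$ is deterministic and is measured on the scale $n^{-1/2}$. Put $\wh\theta=\sqrt n\,\wh b$ and $W_j=|\wh\theta_j|-|\wh\theta_{j+p}|$.

{\bf Step 3. Select covariates.} For a target level $q\in(0,1)$, let $\Sh=\{j:W_j\ge\tau_+\}$. Here $\tau_+$ is the smallest positive $t\in\{|W_1|,\dots,|W_p|\}$ such that
\[
1+|\{j:W_j\le-t\}|\le q\,|\{j:W_j\ge t\}|,
\]
and $\Sh$ is empty if there is no such $t$.

\section{Theoretical Properties}\label{sec:theory}

We regard $\Omega$ and $D$ as fixed. If they come from an independent sample, the results apply conditionally on it.

\subsection{FDR Control}

We first record that information matching preserves the exact guarantee in the Gaussian case. The argument is that of Barber and Cand\`es (2019) for case-control studies.

\begin{theorem}\label{thm:exact}
Suppose that $x$ has finite variance, $\Gamma$ is invertible, and $x_{\So^c}$ is a linear function of $x_{\So}$ plus a Gaussian vector independent of $(x_{\So},T,U)$. If $\eps=0$, then $\mathrm{FDR}\le q$ for all $n$, $p$ and $\lambda$.
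\end{theorem}

This covers Gaussian $x$ with censoring that depends on $x$ only through $x_{\So}$. To remove both restrictions, we impose the following conditions for a constant $A\ge1$.

\begin{condition}\label{c1}
$\E\exp(v^\top x)\le\exp(A\|v\|^2)$ for all $v\in\R^p$.
\end{condition}
\begin{condition}\label{c2}
$\|\beta_0\|\le A$ and $\lambda_{\min}(\pi\Gamma)\ge1/A$.
\end{condition}
\begin{condition}\label{c3}
$\|\Omega\|\le A$, $\|D\|\le A$, $\lambda_{\min}(Q)\ge1/A$ and $1\le\lambda\le L$.
\end{condition}

Condition~\ref{c1} allows discrete and dependent covariates. Condition~\ref{c2} is the only restriction on the baseline hazard and on the censoring. In particular, neither the linear predictor nor the follow-up time has to be bounded. Condition~\ref{c3} concerns the analyst's choices, and keeps $D$ away from the boundary at which $Q$ is singular.

The relevant measure of complexity is the effective sparsity
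\begin{equation}\label{eq:k}
k=1+s_0+\sum_{j=1}^{2p}\exp\{-\lambda^2/(2H_{jj})\}.
\end{equation}
The sum bounds the expected number of coordinates of a $N(0,H)$ vector that exceed $\lambda$ in absolute value. If $\lambda$ is a large multiple of $\sqrt L$, then $k\le s_0+2$. Smaller penalties, at which many noise variables enter the fit, are also allowed. Below, $C_0$ and $C$ depend only on $A$, and $n$ exceeds a constant that depends only on $A$.

\begin{theorem}\label{thm:fdr}
Assume Conditions~\ref{c1}--\ref{c3}, $k\le nL^{-C_0}$ and $\eps\le L^{-C_0}$.
\begin{enumerate}
\item[(a)] $\mathrm{FDR}\le q+L^C\big(k^3n^{-1/2}+k^{5/2}\eps\big)^{1/2}$.
\item[(b)] With probability at least $1-C/L$,
\begin{equation}\label{eq:fdp}
|\Sh\cap\So^c|\le(q+C/L)\,|\Sh|+L^C\big(1+k^2/n+k\eps^2\big).
\end{equation}
\end{enumerate}
\end{theorem}

Part (a) needs no assumption on the signals or on the number of discoveries. Part (b) gives $\limsup\mathrm{FDR}\le q$ whenever the last term of \eqref{eq:fdp} is $o_P(|\Sh|)$. For instance, suppose that $|\Sh|$ is at least $k$ divided by a fixed power of $L$, with probability tending to one. It is then enough that $k$, $n/k$ and $1/\eps$ exceed a sufficiently large power of $L$. In this case logarithmic accuracy of $\Omega$ in operator norm suffices.

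\begin{proposition}\label{prop:est}
Assume Conditions~\ref{c1} and~\ref{c2} and $n\ge L^{C_0}$. For each $J\subset\{1,\dots,p\}$ with $|J|\le n$, the estimator \eqref{eq:Ghat} satisfies $\|(\wh\Gamma-\Gamma)_{JJ}\|\le L^C(|J|/n)^{1/2}$ with probability at least $1-(np)^{-3}$.
\end{proposition}

Thus, if $n/p$ exceeds a large power of $L$, the choice $\Omega=\wh\Gamma^{-1}$ gives $\eps\le L^C(p/n)^{1/2}$ with no structural assumption. For larger $p$, the case $|J|=2$ gives the entrywise accuracy that is the input to sparse precision matrix estimators such as that of Cai et al.\ (2011).

\subsection{Power Analysis}

\begin{theorem}\label{thm:power}
Assume Conditions~\ref{c1}--\ref{c3}, $k\le nL^{-C_0}$ and $s_0\ge2/q$. If
$\min_{j\in\So}|\beta_{0j}|\ge\kappa_n\{(\lambda^2+k/s_0)/n\}^{1/2}$, then
\[
\mathrm{power}\ge1-C/(q\kappa_n^2)-C/L.
\]
\end{theorem}

Li et al.\ (2023), following Fan et al.\ (2020), obtain power one by assuming that the procedure makes at least a constant multiple of $s_0$ discoveries, with $s_0=o\{(n/L)^{1/2}\}$. When $\lambda$ is a large multiple of $\sqrt L$, our signal condition with $\kappa_n\to\infty$ is the same as theirs. Under our regularity conditions, the assumption on the number of discoveries is not needed and $s_0$ may be nearly of order $n$.

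\subsection{Gaussian Approximation}

Let $b_0=(\beta_0^\top,0^\top)^\top$ and $\theta_0=\sqrt n\,b_0$. For $g\in\R^{2p}$, define
\begin{equation}\label{eq:quad}
\theta(g)=\argmin_\theta\big\{\tfrac12(\theta-\theta_0)^\top H(\theta-\theta_0)-g^\top\theta+\lambda\|\theta\|_1\big\}.
\end{equation}
The filter distinguishes a tiny coefficient from zero, so closeness of coefficients is not enough. We also track the variables that almost enter the model. Let $\soft(\cdot,t)$ denote coordinatewise soft thresholding at level $t$, and let $\eta=L^{-2}$. Put
\[
a(g)=\theta(g)+g-H\{\theta(g)-\theta_0\},\qquad\theta^+(g)=\soft(a(g),\lambda-\eta).
\]
The optimality conditions give $\theta=\soft(a,\lambda)=\soft(\theta^+,\eta)$. The corresponding quantity for the Cox Lasso is $\wh\theta^+=\soft(\wh\theta+\sqrt n\nabla\ell(\wh b),\lambda-\eta)$, and again $\wh\theta=\soft(\wh\theta^+,\eta)$.

\begin{theorem}\label{thm:couple}
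Assume Conditions~\ref{c1}--\ref{c3} and $k\le nL^{-C_0}$. Let $H_*$ be symmetric with $\|H_*-H\|\le L^{-C_0/2}$, and define $\theta_*,a_*,\theta_*^+$ as above with $H_*$ in place of $H$. On an enlarged probability space there is $G\sim N(0,H_*)$ such that, for all $t>0$,
\[
\PP\Big\{\|\wh\theta^+-\theta_*^+(G)\|>tL^C\Big(\frac k{\sqrt n}+\sqrt k\,\|H_*-H\|\Big)\Big\}\le\frac1t+\frac1n .
\]
The same bound holds for $\|\wh\theta-\theta_*(G)\|$.
\end{theorem}

The proof does not couple the full $2p$-dimensional score with a Gaussian vector. It replaces the subjects one at a time, as in the central limit theorem of Zhai (2018), and shows that the Lasso depends on only about $k$ coordinates of each replacement. The nonlinearity of the partial likelihood is handled by a leave-one-out argument in the spirit of Ma et al.\ (2020).

\section{Second-order knockoffs in an elliptical design}\label{sec:ell}

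Let $x=Rx^\circ$, where $x^\circ\sim N(0,\Sigma)$ and $\Sigma$ is a nonsingular correlation matrix. The scale $R>0$ is nonconstant and independent of $x^\circ$, with $\E R^2=1$. Let $\beta_0\ne0$, let $h_0$ be constant, and let $U$ be exponential with rate $h_c$ and independent of $(x,T)$. The $t$ designs in Studies 1 and 2 of Li et al.\ (2023) have this form. Put $\rho=\E(R^2\mid\delta=1)$.

\begin{theorem}\label{thm:half}
\begin{enumerate}
\item[(a)] The null columns of $\Gamma^{-1}$ are those of $(\rho\Sigma)^{-1}$, and $\rho-1$ has the same sign as $\PP(\delta=0)-1/2$.
\end{enumerate}
Now let $n\to\infty$ with $q$, $h_c/h_0$, $\beta_0^\top\Sigma\beta_0$ and the law of $R$ fixed. Suppose that $R$ and $\|\Sigma\|$ are bounded and $\log p=O(\log n)$. Use second-order knockoffs, $\Omega=\Sigma^{-1}$, satisfying Condition~\ref{c3}. Fix $\gamma>0$.
\begin{enumerate}
\item[(b)] If $\PP(\delta=0)>1/2$ and $n^\gamma s_0\le k\le n^{-\gamma}\min(n,p)$, then $\mathrm{FDR}\to1$.
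\item[(c)] If $\PP(\delta=0)<1/2$, $\Sigma=D=I$ and $k\le n^{-\gamma}\min(n,p)^{1/2}$, then $\mathrm{FDR}\to0$.
\end{enumerate}
\end{theorem}

Under heavy censoring, subjects with large $R$ are overrepresented among the failures. The score of a null covariate then has a larger variance than that of its knockoff. This happens although the covariance is known and the censoring is independent of everything else. By part (a), the choice $\Omega=(\rho\Sigma)^{-1}$ gives $\eps=0$, so a single scalar corrects the mismatch.

Part (a) covers the $t_3$ distribution, but parts (b) and (c) require a truncated scale. The theorem is nevertheless consistent with Studies 1 and 2 of Li et al.\ (2023), where censoring is below one half. At $q=0.2$, their empirical FDR for knockoff+ lies between $0.072$ and $0.157$ for $t$ covariates, against $0.146$ to $0.197$ for Gaussian ones.

\section{Conclusions}

In the sparse Cox model, Gaussian knockoffs should reproduce the covariance among subjects who fail at the same time. Under Conditions~\ref{c1}--\ref{c3}, this yields bounds on false discoveries without a model for the covariates or the censoring. Matching the population covariance can instead give FDR tending to one.

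Outside the setting of Theorem~\ref{thm:exact}, our guarantees carry remainder terms. The logarithmic exponents in them are large, and we report no numerical experiments. We do not know whether the exponent $1/6$ can be improved. Cross-validated penalties, heavy-tailed covariates and estimation of $\Gamma$ from the same sample remain to be studied.

\newpage
\begin{center}{\Large\bf Supporting Information}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section*{Appendix S1: Proofs and technical details}

We prove six lemmas and then the results of the main text. The lemmas assume Conditions~\ref{c1}--\ref{c3} and $k\le nL^{-C_0}$. The constants $c,C>0$ depend only on $A$ and may change from line to line. The constant $C_0$ is chosen last, so that $L^Ck/n$ is small wherever it occurs.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability at most $(np)^{-r}$ for every fixed $r$ and all large $n$. Our bounds are uniform in their indices, so polynomially many such events may be intersected. We write $X\prec X'$ if $|X|\le L^CX'$ w.o.p. Put
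\[
K=\lceil L^{17}k\rceil,\qquad\|v\|_{(K)}=\max_{|J|\le K}\|v_J\|.
\]
When convenient, $v_J$ is padded with zeros.

The vector $z$ is sub-Gaussian with parameter $C$. Since $1/A\le\E(\delta x_1^2)\le C\sqrt\pi$, we have $\pi\ge c$. Also $H=\pi M\,\mathrm{diag}(\Gamma,Q)M^\top$ for a block unitriangular matrix $M$ of bounded norm. Hence the eigenvalues of $H$ lie in $[c,C]$.

For problem \eqref{eq:quad}, write $u(g)=\theta(g)-\theta_0$ and $y(g)=g-Hu(g)$. The optimality condition is $y\in\lambda\partial\|\theta\|_1$, and $a=\theta+y$. Let
\[
\mathcal N(g)=\So\cup\{j:|a_j(g)|\ge\lambda-4\eta\}.
\]
This set contains the supports of $u(g)$ and $\theta^+(g)$. Call $g$ \emph{regular} if $\|g\|_\infty\le L$ and at most $L^{10}k$ of its coordinates exceed $\lambda-6\eta$ in absolute value.

\begin{lemma}\label{l:det}
\begin{enumerate}
\item[(a)] The maps $\theta$ and $a$ are $C$-Lipschitz. If $|a_j(g)|+|e_j|\le\lambda-\eta$ whenever $e_j\ne0$, then $\theta^+(g+e)=\theta^+(g)$.
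\item[(b)] If $|\mathcal N(g)|\le K$ and $|\mathcal N(g')|\le K$, then $\|u(g)-u(g')\|\le\|\theta^+(g)-\theta^+(g')\|\le C\|g-g'\|_{(K)}$.
\item[(c)] For $u=u(g)$, we have $u^\top Hu\le\sum_j(|g_j|-\lambda)_+|u_j|+2\lambda\sqrt{s_0}\|u\|$.
\item[(d)] If $g$ is regular and $\|e\|_{(K)}\le\sqrt k$, then $|\mathcal N(g+e)|\le K$ and $\|u(g+e)\|^2\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity of the subdifferential gives $(\theta-\theta')^\top H(\theta-\theta')\le(\theta-\theta')^\top(g-g')$, where primes refer to $g'$. Also $a-a'=g-g'+(I-H)(\theta-\theta')$. These relations give the Lipschitz bounds, and they give (b) after restriction to $\mathcal N(g)\cup\mathcal N(g')$. In the second claim of (a), $\theta(g)$ still satisfies the optimality condition at $g+e$, and $a$ changes by $e$.

For (c), write $u^\top Hu=\sum_ju_j(g_j-y_j)$. Use $u_jy_j=\lambda|u_j|$ for $j\notin\So$ and $|y_j|\le\lambda$ for $j\in\So$.

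For (d), at most $L^4k$ coordinates of $e$ exceed $\eta$ in absolute value. Hence $J_0=\{j:|g_j+e_j|>\lambda-5\eta\}$ has at most $2L^{10}k$ elements, and (c) gives $\|u\|^2\le CL^{12}k$ for $u=u(g+e)$. Every $j\in\mathcal N(g+e)$ outside $\So\cup J_0$ has $|(Hu)_j|\ge\eta$. There are at most $CL^{16}k$ such indices.
\end{proof}

\begin{lemma}\label{l:reg}
Let $\psi_1,\dots,\psi_n$ be independent, centered and sub-Gaussian with parameter $L^C$, with $\cov(\psi_i)\preceq(1+L^{-4})H$. Then $g=n^{-1/2}\sum_i\psi_i$ is regular w.o.p.
\end{lemma}

\begin{proof}
For $\|v\|\le L^2$, Taylor expansion gives
\[
\log\E e^{v^\top g}\le\tfrac12(1+L^{-4})v^\top Hv+L^Cn^{-1/2}\le\tfrac12v^\top Hv+C.
\]
In particular, $\|g\|_\infty\le L$ w.o.p. Call $j$ and $l$ adjacent if $|H_{jl}|>L^{-4}$. Each index is adjacent to at most $CL^8$ indices, itself included.

Let $r=\lceil L\rceil$. Given $r$ pairwise nonadjacent indices, take $v_j=\pm\lambda/H_{jj}$ on them and $v_j=0$ elsewhere. The off-diagonal part of $v^\top Hv$ is $O(1)$. By Chernoff's bound and a union over the signs, all $r$ coordinates satisfy $|g_j|>\lambda-6\eta$ with probability at most $C^r\prod_j\exp\{-\lambda^2/(2H_{jj})\}$. The expected number of such ordered $r$-tuples is thus at most $(Ck)^r$. If there are more than $L^{10}k$ exceedances, greedy selection produces at least $(L^{10}k/2)^r$ tuples. This has probability at most $(CL^{-10})^r$.
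\end{proof}

\begin{lemma}\label{l:clt}
Let $\psi_i$ be i.i.d., centered and sub-Gaussian with parameter $\sigma=L^C$, with covariance $H'$ satisfying $\|H'-H\|\le L^C/n$. Let $\xi=n^{-1/2}\sum_i\psi_i$ and $G'\sim N(0,H')$. For every $1$-Lipschitz function $f$,
\[
|\E f(\theta^+(\xi))-\E f(\theta^+(G'))|\le L^Ck/\sqrt n .
\]
\end{lemma}

\begin{proof}
We replace the $\psi_i$ by independent $N(0,H')$ vectors $\gamma_i$. All intermediate sums are regular w.o.p.\ by Lemma~\ref{l:reg}, also when one summand is omitted. Since $f\circ\theta^+$ is globally $C$-Lipschitz, the Cauchy--Schwarz inequality shows that the exceptional events below contribute at most $n^{-2}$ per replacement.

Replace the first $i_0=\lceil L\sigma^2K\rceil$ summands together. The sum changes by a vector $e$ with $\|e\|_{(K)}\prec(Ki_0/n)^{1/2}$. By Lemma~\ref{l:det}(b,d), this costs at most $L^Ck/\sqrt n$.

For $i\ge i_0$, let $\tau=\min(i,n/L^8)$. The sum without its $(i+1)$st term contains $i$ Gaussian summands. It therefore has the law of $g+\zeta$, where $\zeta\sim N(0,\tau H'/n)$ is independent of $g$. We must compare the addition of $v=\psi_{i+1}/\sqrt n$ with that of $v=\gamma_{i+1}/\sqrt n$.

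\emph{Localization.} Put $\bar a=\E\{a(g+\zeta)\mid g\}$ and $J=\{j:|\bar a_j|\ge\lambda-3\eta\}$. The set $J$ depends only on $g$. By Gaussian concentration, $\|a(g+\zeta)-\bar a\|_\infty\le\eta$ w.o.p., uniformly in $g$. Hence $J\subset\mathcal N(g+\zeta)$ and $|J|\le K$ w.o.p.

Fix $g$ with $|J|\le K$. Since $\|v_J\|\prec(K/n)^{1/2}$ and $a$ is Lipschitz, w.o.p.
\[
|a_j(g+\zeta+v_J)|\le\lambda-3\eta/2\quad(j\notin J),\qquad\|\zeta\|_\infty\vee\|v\|_\infty\le\eta/2 .
\]
Apply Lemma~\ref{l:det}(a) at $g+\zeta+v_J$, once with $e=v_{J^c}$ and once with $e=-\zeta_{J^c}$. This gives
\[
\theta^+(g+\zeta+v)=\theta^+(g+\zeta_J+v_J)\quad\text{w.o.p.}
\]

\emph{Comparison on $J$.} The function $F(w)=f\circ\theta^+(g+n^{-1/2}(H'_{JJ})^{1/2}w)$ on $\R^J$ is $C/\sqrt n$-Lipschitz. Let $P_1$ be the law of $(H'_{JJ})^{-1/2}(\psi_{i+1})_J$, and let $P_2=N(0,I)$. Let $d_1,d_2$ be the densities of $P_1*N(0,\tau I)$ and $P_2*N(0,\tau I)$ relative to $N(0,\tau I)$. By the Cauchy--Schwarz and Gaussian Poincar\'e inequalities, the two expectations of $F$ differ by at most $C(\tau/n)^{1/2}\|d_1-d_2\|_{L^2}$, with the norm taken under $N(0,\tau I)$. A Gaussian integration gives
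\[
\|d_1-d_2\|_{L^2}^2=\iint e^{w^\top w'/\tau}\,(P_1-P_2)(dw)\,(P_1-P_2)(dw').
\]
The terms of degree at most two in the exponential series integrate to zero, because the first two moments agree.

Let $w,w'$ be independent, each with law $P_1$ or $P_2$. For $|t|\le c/(\sigma^2\sqrt K)$, we have $\E e^{tw^\top w'}\le\E e^{C\sigma^2t^2\|w\|^2}\le C$. Since $\tau\ge i_0$ and $|e^s-1-s-s^2/2|\le|s|^3e^{|s|}$, the double integral is at most $C(\sigma^2\sqrt K/\tau)^3$. The replacement thus costs at most $C\sigma^3K^{3/4}/(\tau\sqrt n)$. Finally, the sum of $1/\tau$ over $i$ is at most $L^9$.
\end{proof}

We turn to the partial likelihood. Let $\wh H=-\nabla^2\ell(b_0)$. Let $\omega_i(t)\propto I(Y_i\ge t)e^{\beta_0^\top x_i}$ be the risk set weights, normalized to have sum one.

\begin{lemma}\label{l:cox}
There is a sum $\xi$ as in Lemma~\ref{l:clt} such that
\[
\|\sqrt n\nabla\ell(b_0)-\xi\|_\infty\prec n^{-1/2},\qquad
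\sup_v|v^\top(\wh H-H)v|\prec(K/n)^{1/2},\qquad
\max_i\sum_l\delta_l\omega_i(Y_l)\prec1,
\]
where the supremum is over unit vectors with at most $3K$ nonzero entries.
\end{lemma}

\begin{proof}
\emph{Time scale.} The variable $E_i=\Lambda(T_i)e^{\beta_0^\top x_i}$ is standard exponential and independent of $z_i$. On $\{t:\Lambda(t)>0\}$, put
\[
w_i(t)=I(Y_i\ge t)e^{\beta_0^\top x_i}\Lambda(t)\le E_i,\qquad f(t)=\E w_i(t),\qquad n_t=nf(t),\qquad d\nu=d\log\Lambda .
\]
The process $M_i(t)=\delta_iI(Y_i\le t)-\int_0^tw_i\,d\nu$ is a martingale in the usual filtration, in which all $z_i$ are known at time zero. Observed failure times have density $f$ with respect to $\nu$. Given failure at $t$, the law of $z_i$ is obtained by weighting with $w_i(t)/f(t)$. Denote its mean and covariance by $\mu(t)$ and $V(t)$. Then $H=\int fV\,d\nu$.

Since $e^{s-e^s}\le e^{-|s|}$ and $\E e^{|\beta_0^\top x|}\le C$, we have $f(t)\le Ce^{-|\log\Lambda(t)|}$. Let $\cT=\{t:n_t\ge L^4\}$. It follows that $\nu(\cT)\le CL$ and $\PP(\delta=1,Y\notin\cT)\le CL^5/n$. Bernstein's inequality now gives
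\begin{equation}\label{eq:sums}
\sum_l\delta_lI(Y_l\notin\cT)\prec1,\qquad\sum_l\delta_lI(Y_l\in\cT)/n_{Y_l}\prec1;
\end{equation}
the second sum has terms at most one and mean $\nu(\cT)$. For unit vectors $v$, splitting expectations at $|v^\top z|=L$ gives
\begin{equation}\label{eq:mom}
\Big\|H-\int_\cT fV\,d\nu\Big\|\le\frac{L^C}n,\qquad\E\{w_i(t)|v^\top z_i|^r\}\le f(t)(CL^2r)^{r/2}\quad(t\in\cT,\ r\ge1).
\end{equation}
In particular, $\|\mu(t)\|$ and $\|V(t)\|$ are at most $L^C$ on $\cT$.

\emph{Risk set averages.} Fix $t\in\cT$. Multiply the $i$th term of each of the following sums by $I(E_i\le L^2)$. This changes nothing w.o.p.\ and moves the means by at most $e^{-cL^2}$. By \eqref{eq:mom}, the terms then satisfy Bernstein's moment condition with variance $f(t)L^C$ and scale $L^C$. In the first sum, both exponents can be taken to be $2$. Using a net of size $e^{CKL}$ for the sparse unit vectors, we obtain $\sum_iw_i(t)\ge n_t/2$ w.o.p., together with
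\[
\Big\|\sum_iw_i(z_i-\mu)\Big\|_\infty\prec\sqrt{n_t},\qquad
\sup_v\Big|\sum_iw_i\,v^\top\{(z_i-\mu)^{\otimes2}-V\}v\Big|\prec\sqrt{Kn_t}+K .
\]
These bounds also hold at $t=Y_l\in\cT$. Indeed, we can condition on subject $l$, apply them to the other subjects, and bound the $l$th terms by $L^C$ and $L^CK$.

Let $\bar z(t)$ and $\wh V(t)$ be the mean and covariance of the $z_i$ under the weights $\omega_i(t)$. At all failure times in $\cT$, we have shown that
\begin{equation}\label{eq:risk}
\max_i\omega_i\prec1/n_t,\qquad\|\bar z-\mu\|_\infty\prec n_t^{-1/2},\qquad\sup_v|v^\top(\wh V-V)v|\prec(K/n_t)^{1/2}+K/n_t .
\end{equation}
The third assertion follows from \eqref{eq:sums} and \eqref{eq:risk}.

For the second, write $\wh H=n^{-1}\sum_l\delta_l\wh V(Y_l)$. Failures outside $\cT$ contribute $\prec K/n$ to the sparse quadratic forms. By \eqref{eq:sums}, \eqref{eq:risk} and the Cauchy--Schwarz inequality, replacing $\wh V$ by $V$ in the other terms costs $\prec(K/n)^{1/2}$. Hoeffding's inequality on the net and \eqref{eq:mom} complete this bound.

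\emph{The score.} Since $\sum_iw_i(z_i-\bar z)=0$,
\[
n\nabla\ell(b_0)=\sum_i\int_\cT(z_i-\mu)\,dM_i+\sum_i\int_\cT(\mu-\bar z)\,dM_i+\sum_{l:Y_l\notin\cT}\delta_l\{z_l-\bar z(Y_l)\}.
\]
The coordinates of the last term are $\prec1$. Let $M$ be the martingale formed by one coordinate of the middle term. On the time-zero event $\max_i\|z_i\|_\infty\le L$, its jumps are at most $B=L^C$. Its quadratic variation satisfies $[M]_\infty\prec1$, by \eqref{eq:sums} and \eqref{eq:risk}. The process $\exp\{\pm M/(2B)-[M]/(4B^2)\}$ is bounded by the stochastic exponential of $\pm M/(2B)$, which is a nonnegative supermartingale. Hence $M_\infty\prec1$.

The terms $\psi_i^0=\int_\cT(z_i-\mu)\,dM_i$ are i.i.d.\ and centered, with covariance $\int_\cT fV\,d\nu$. For unit $v$, they satisfy $|v^\top\psi_i^0|\le(|v^\top z_i|+L^C)(1+E_i)$. Let $\psi_i$ be $\psi_i^0I(E_i\le L^2)$ minus its mean. This vector is sub-Gaussian with parameter $L^C$, and truncation changes the first two moments by at most $e^{-cL^2}$. The first assertion follows.
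\end{proof}

\begin{lemma}\label{l:lin}
With $\xi$ from Lemma~\ref{l:cox}, $\|\wh\theta^+-\theta^+(\xi)\|\prec k/\sqrt n$.
\end{lemma}

\begin{proof}
Let $Z$ have rows $z_i^\top$. A net argument gives $\|Zv\|\le C\sqrt n\|v\|$ for all $2K$-sparse $v$, w.o.p. For $h\in\R^n$, put
\[
\phi(h)=\sum_l\delta_l\log\sum_i\omega_i(Y_l)e^{h_i},\qquad B=\nabla^2\phi(0),\qquad r(h)=\nabla\phi(h)-\nabla\phi(0)-Bh .
\]
Then $\wh H=Z^\top BZ/n$. The quadratic form of $\nabla^2\phi(h)$ is a sum of variances under the tilted weights. Thus $B\preceq\mathrm{diag}\{\sum_l\delta_l\omega_i(Y_l)\}$, and $\|B\|\prec1$. If $\|h\|_\infty\le\alpha\le1$, tilting changes each weight, and hence each variance, by a factor in $[e^{-2\alpha},e^{2\alpha}]$. On this cube, $r$ therefore has Lipschitz constant $\prec\alpha$.

\emph{A contraction.} Take $\alpha=L^{C_1}(K/n)^{1/2}$, with $C_1$ chosen below. Let $[h]$ denote $h$ with its entries clipped to $[-\alpha,\alpha]$. On the closed set $\mathcal B$ of $K$-sparse vectors $v$ with $\|v\|^2\le K$, define
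\[
F(v)=\sqrt n\nabla\ell(b_0)-\wh Hv-n^{-1/2}Z^\top r([h]),\qquad h=Zv/\sqrt n,\qquad\Phi(v)=u(F(v)+Hv).
\]
If $\|h\|_\infty\le\alpha$, then $F(v)=\sqrt n\nabla\ell(b_0+v/\sqrt n)$. Put $e(v)=F(v)+Hv-\xi$. By Lemma~\ref{l:cox}, uniformly on $\mathcal B$,
\[
\|e(v)-e(v')\|_{(K)}\prec\alpha\|v-v'\|,\qquad\|e(v)\|_{(K)}\prec\alpha\sqrt K .
\]
By Lemma~\ref{l:det}(b,d) and Lemma~\ref{l:reg}, $\Phi$ is w.o.p.\ a $\frac12$-contraction of $\mathcal B$ into itself. Let $\wh v$ be its fixed point, and put $\wh h=Z\wh v/\sqrt n$.

\emph{The clipping is inactive.} Define $F^{(i)}$ and $\Phi^{(i)}$ from the sample without subject $i$, keeping the normalization $n$. All preceding estimates hold for this sample, with the same proofs. Let $\wh v^{(i)}$ be the fixed point of $\Phi^{(i)}$ when this map is a $\frac12$-contraction of $\mathcal B$, and zero otherwise. It is independent of $z_i$, so $z_i^\top\wh v^{(i)}\prec\sqrt K$. Next,
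\[
\sqrt nF(v)=Z^\top\{(\delta_1,\dots,\delta_n)^\top-\nabla\phi([h])\}-Z^\top B(h-[h]).
\]
Coordinate $j$ of this vector is a sum over failures $l$. Its $l$th term is $z_{lj}$, minus a weighted mean of column $j$, minus a weighted covariance of that column with $h-[h]$. Deleting subject $i$ removes at most one term. In each remaining term, it changes the weights by at most $C\omega_i(Y_l)$ in total variation. Lemma~\ref{l:cox} therefore gives
\[
\|F(\wh v)-F^{(i)}(\wh v)\|_\infty\prec(1+\|\wh h\|_\infty)/\sqrt n .
\]
By contraction and Lemma~\ref{l:det}(b),
\[
\|\wh v-\wh v^{(i)}\|\le2\|\Phi(\wh v)-\Phi^{(i)}(\wh v)\|\prec(K/n)^{1/2}(1+\|\wh h\|_\infty).
\]
This difference is $2K$-sparse, and $\|z_i\|_\infty\prec1$. Maximizing over $i$ yields
\[
\|\wh h\|_\infty\prec(K/n)^{1/2}+(K/n)(1+\|\wh h\|_\infty).
\]
The logarithmic exponent here does not depend on $C_1$, because only $\alpha\le1$ and the contraction property were used. Thus $\|\wh h\|_\infty\le\alpha$ w.o.p.\ when $C_1$ is large.

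\emph{Conclusion.} The fixed point equation says that $F(\wh v)\in\lambda\partial\|\theta_0+\wh v\|_1$. Hence $b_0+\wh v/\sqrt n$ solves \eqref{eq:lasso}. By convexity, every other solution is supported where $|F_j(\wh v)|=\lambda$, a set of at most $K$ coordinates. On these coordinates the Hessian of $-\ell$ at our solution is at least $e^{-2}\wh H$, which is positive definite there. The solution is therefore unique, and $\wh\theta^+=\theta^+(\xi+e(\wh v))$. Lemma~\ref{l:det}(b,d) finishes the proof.
\end{proof}

The last lemma uses the joint density of the Lasso solution and its subgradient, as in Zhou (2014).

\begin{lemma}\label{l:anti}
Let $H_*$ be as in Theorem~\ref{thm:couple}, $G\sim N(0,H_*)$ and $a=a_*(G)$. Let the event $\mathcal E$ and the variable $r$ be determined by $a_{-j}$, with $r\ge1/2$ on $\mathcal E$. For $0<\zeta\le\eta$,
\[
\PP\big(\mathcal E,\ \big||a_j|-r\big|\le\zeta\big)\le CL\zeta\,\PP(\mathcal E,\ |a_j|>r+\zeta)+e^{-cL^2}.
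\]
\end{lemma}

\begin{proof}
The map $a_*$ has the piecewise linear inverse $g=H_*\{\soft(a,\lambda)-\theta_0\}+a-\soft(a,\lambda)$. The density of $a$ is thus proportional to $\exp(-g^\top H_*^{-1}g/2)\det(H_*)_{JJ}$, where $J=\{i:|a_i|>\lambda\}$. When $|a_j|$ crosses $\lambda$, the determinant changes by a Schur complement, which lies in $[c,C]$. The derivative of the exponent in $a_j$ is $-g_j$ or $-(H_*^{-1}g)_j$. Outside an event of probability $e^{-cL^2}$, both are at most $L$ in absolute value. From any such point, moving $a_j$ by at most $1/L$ changes the density by a bounded factor. Now translate the band $||a_j|-r|\le\zeta$ away from zero by $3\zeta,6\zeta,\dots$, up to distance $1/L$. This gives at least $c/(L\zeta)$ disjoint subsets of $\{|a_j|>r+\zeta\}$.
\end{proof}

\medskip\noindent{\bf Proof of Theorem~\ref{thm:couple}.}
By Lemma~\ref{l:clt}, Kantorovich--Rubinstein duality and gluing of couplings, the probability space can be enlarged to carry $G'\sim N(0,H')$ with $\E\|\theta^+(\xi)-\theta^+(G')\|\le L^Ck/\sqrt n$.

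Put $G=H_*^{1/2}(H')^{-1/2}G'$. The matrix square root is Lipschitz in operator norm on matrices with eigenvalues at least $c$, so $\|G-G'\|_\infty\prec\|H_*-H'\|$. Lemmas~\ref{l:det} and~\ref{l:reg} give, w.o.p.,
\[
\|\theta^+(G)-\theta^+(G')\|\le L^C\sqrt k\,\|H_*-H'\|,\qquad|\mathcal N(G)|\le K,\qquad\|u(G)\|^2\le K .
\]
The optimality conditions show that $a(G)=a_*(G+(H_*-H)u(G))$. Since $a_*$ is Lipschitz,
\begin{equation}\label{eq:astar}
\|a(G)-a_*(G)\|\le C\sqrt K\,\|H_*-H\|\quad\text{w.o.p.}
\end{equation}
Combine these bounds with Lemma~\ref{l:lin} and Markov's inequality. The last assertion holds because soft thresholding is a contraction. \qed

For later use, \eqref{eq:astar} also shows that w.o.p.
\begin{equation}\label{eq:supp}
|\mathrm{supp}\,\theta_*(G)|\le2K,\qquad\|\theta_*(G)-\theta_0\|\le2\sqrt K .
\end{equation}

\medskip\noindent{\bf Proof of Proposition~\ref{prop:match}.}
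The swap is the reflection along $\mathbf e_j-\mathbf e_{j+p}$. It commutes with $H$ exactly when this vector is an eigenvector. By \eqref{eq:H}, the upper block of $H(\mathbf e_j-\mathbf e_{j+p})/\pi$ is $D_{jj}\Gamma\Omega\mathbf e_j$. We therefore need $\Gamma\Omega\mathbf e_j=\kappa\mathbf e_j$ for some $\kappa$. In that case the lower block equals $-\kappa D_{jj}\mathbf e_j+(\kappa-1)Q\mathbf e_j$. Since $Q\mathbf e_j\ne0$, the eigenvector equation holds if and only if $\kappa=1$. \qed

We use the following result of Barber and Cand\`es (2015); see also Cand\`es et al.\ (2018).
\begin{quote}
(BC) If the law of $(W_1,\dots,W_p)$ is invariant under changing the signs of any set of null coordinates, then Step 3 has $\mathrm{FDR}\le q$.
\end{quote}

\noindent{\bf Proof of Theorem~\ref{thm:exact}.}
Write $x_{\So^c}=Bx_{\So}+e$, where $e\sim N(0,\Sigma_e)$. By \eqref{eq:Gamma}, $\Gamma_{\So^c\So}=B\Gamma_{\So\So}$ and $\Gamma_{\So^c\So^c}=B\Gamma_{\So\So}B^\top+\Sigma_e$. Thus the conditional law of $x_{\So^c}$ given $x_{\So}$ under $N(0,\Gamma)$ is the true one. It is determined by the null columns of the precision matrix, so it is also the conditional law under $N(0,\Omega^{-1})$.

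Under the latter law, $z$ is swap invariant. Null swaps do not move $x_{\So}$. They therefore preserve the Gaussian conditional law of $z$ given $x_{\So}$, for every value of $x_{\So}$ by continuity. This is also the true conditional law of $z$ given $(x_{\So},Y,\delta)$. Swapping a pair of columns changes the sign of the corresponding $W_j$ and leaves the others unchanged, so (BC) applies. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:fdr}.}
Let $\Omega_*$ agree with $\Omega$ on $\So\times\So$ and with $\Gamma^{-1}$ elsewhere. Then $\|\Omega_*-\Omega\|\le2\eps$. Define $H_*$ by \eqref{eq:H} with $\Omega_*$ in place of $\Omega$, also inside $Q$. Then $\|H_*-H\|\le C\eps$, and the computation in Proposition~\ref{prop:match} shows that $H_*$ is invariant under null swaps.

Take $G$ from Theorem~\ref{thm:couple}. In this proof, write $a=a_*(G)$, $\theta=\theta_*(G)$, $\theta^+=\theta_*^+(G)$, $W_j^*=|\theta_j|-|\theta_{j+p}|$ and $\Delta=k/\sqrt n+\eps\sqrt k$. Null swaps fix $\theta_0$ and hence preserve the law of $a$. In particular, (BC) applies to $W^*$.

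\emph{Part (a).} Let $\zeta=\sqrt\Delta/k$. We may assume $\zeta\le\eta$, since otherwise the bound is trivial. Call the pair $(j,j+p)$ active if $\theta_j$ or $\theta_{j+p}$ is nonzero. Consider the three events that
\begin{enumerate}
\item[(i)] some $|a_i|$ is within $\zeta$ of $\lambda$;
\item[(ii)] $|W_j^*|\le\zeta$ for some active pair;
\item[(iii)] $\big||W_j^*|-|W_l^*|\big|\le\zeta$ for two different active pairs.
\end{enumerate}
In (ii) and (iii), choose a nonzero coordinate $i$ of pair $j$, and let $i'$ be its partner. Then $|a_i|$ is within $\zeta$ of $r=\lambda+|\theta_{i'}|$ or of $r=\lambda+|\theta_{i'}|\pm|W_l^*|$. These values depend only on $a_{-i}$, and necessarily $r\ge\lambda-\zeta$. Apply Lemma~\ref{l:anti} with $\mathcal E=\{r\ge\lambda-\zeta\}$, intersected in case (iii) with the event that pair $l$ is active. For (i), apply it with $r=\lambda$. Summing over the indices and using \eqref{eq:supp}, the three events have total probability at most
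\[
CL\zeta\,\E|\mathrm{supp}\,\theta|^2+1/n\le L^C\zeta k^2.
\]
By Theorem~\ref{thm:couple}, $\|\wh\theta^+-\theta^+\|\le\zeta/5$ except with probability $L^C\Delta/\zeta+1/n$. Outside all these exceptional events, $\wh\theta$ and $\theta$ have the same support. Moreover, $W$ and $W^*$ have the same zeros, the same signs and the same ordering of magnitudes. They therefore select the same set, and $\mathrm{FDR}\le q+L^Ck\sqrt\Delta$.

\emph{Part (b).} Now let $\zeta=L^{-3}$. For null $j$, define
\[
w_j^+=|a_j|-\max(\lambda,|a_{j+p}|),\qquad w_j^-=|a_{j+p}|-\max(\lambda,|a_j|),\qquad N^\pm(t)=|\{j\in\So^c:w_j^\pm\ge t\}|.
\]
For $t>0$, the inequality $w_j^\pm\ge t$ is equivalent to $\pm W_j^*\ge t$. By symmetry, $N^+(t)$ and $N^-(t)$ have a common mean $m(t)$. Lemma~\ref{l:anti} gives
\[
m(t-3\zeta)\le(1+CL^{-2})\,m(t+3\zeta)+1\qquad(t>0).
\]
Let $\chi_t$ be zero below $t-\zeta$, one above $t$, and linear in between. The variable $\{\sum_{j\in\So^c}\chi_t(w_j^\pm)^2\}^{1/2}$ is a $CL^3$-Lipschitz function of $G$, so it is within $L^4$ of its root mean square w.o.p. Its square lies between $N^\pm(t)$ and $N^\pm(t-\zeta)$. Apply this for all $t\in\zeta\mathbb Z\cap[-1,n+1]$. By monotonicity, w.o.p.\ for all $0<t\le n$,
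\[
\sqrt{N^+(t-\zeta)}\le\sqrt{m(t-3\zeta)}+L^4,\qquad\sqrt{m(t+3\zeta)}\le\sqrt{N^-(t+\zeta)}+L^4 .
\]
For $t>n$, \eqref{eq:supp} gives $N^+(t-\zeta)=0$. Hence w.o.p.
\begin{equation}\label{eq:balance}
N^+(t-\zeta)\le(1+C/L)\,N^-(t+\zeta)+L^C\qquad\text{for all }t>0.
\end{equation}
By Theorem~\ref{thm:couple}, with probability at least $1-2/L$, the vectors $\wh\theta^+$ and $\theta^+$ differ by more than $\zeta/2$ in at most $L^C\Delta^2$ coordinates. Consider a null pair containing none of these. Since $\zeta<\eta$, for every $t>0$ the inequality $W_j\ge t$ implies $w_j^+\ge t-\zeta$, and $w_j^-\ge t+\zeta$ implies $W_j\le-t$. Thus \eqref{eq:balance} yields
\[
|\{j\in\So^c:W_j\ge t\}|\le(1+C/L)\,|\{j:W_j\le-t\}|+L^C(1+\Delta^2)\qquad\text{for all }t>0.
\]
If $\Sh$ is nonempty, take $t=\tau_+$, at which the count on the right is at most $q|\Sh|$. \qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:est}.}
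Use the notation in the proof of Lemma~\ref{l:cox}, with $x_J$ in place of $z$. By \eqref{eq:sums}, the pairs in \eqref{eq:Ghat} with a failure time outside $\cT$ contribute $\prec|J|/n$.

Condition on all $(Y_i,\delta_i)$. The remaining summands are independent and positive semidefinite. A pair with times $t<t'$ has mean
\[
V(t)+V(t')+\{\mu(t)-\mu(t')\}^{\otimes2},
\]
whose norm is at most $L^C$. Since $f\ge1/n$ on $\cT$, truncating the coordinates at $L$ has a negligible effect on these conditional laws, and it bounds each summand by $4L^2|J|$ in norm. The matrix Bernstein inequality (Tropp, 2012) shows that the sum is within $L^C(n|J|)^{1/2}$ of its conditional mean w.o.p. The same inequality, with \eqref{eq:sums} and \eqref{eq:mom}, shows that the sum of the terms $V(t)+V(t')$ is within $L^C\sqrt n$ of $n\pi\Gamma_{JJ}$ w.o.p. Also $2m-n\pi\prec\sqrt n$.

It remains to bound the differences of the means. The function $S(t)=f(t)/\Lambda(t)=\E\{I(Y\ge t)e^{\beta_0^\top x}\}$ is nonincreasing and lies in $[n^{-2},C]$ on $\cT$. The weighted laws at $t<t'$ differ in total variation by at most $1-S(t')/S(t)$. Truncating linear forms at $L$ gives
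\[
\|\mu(t)-\mu(t')\|\le2L\log\{S(t)/S(t')\}+n^{-2}.
\]
The intervals $(t,t')$ of the pairs are disjoint, so these norms sum to at most $CL^2$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:power}.}
Apply Theorem~\ref{thm:couple} with $H_*=H$. On an event $\mathcal E$ of probability at least $1-2/L$, we have $\|\wh\theta-\theta(G)\|\le\sqrt k$. Lemma~\ref{l:det}(c) and \eqref{eq:k} give $\E\|u(G)\|^2\le C(s_0\lambda^2+k)$.

Let $t=\sqrt n\min_{j\in\So}|\beta_{0j}|/2$, and let $M$ count the indices $j$ with $\big|W_j-|\theta_{0j}|\big|\ge t$. Then $M\le2\|\wh\theta-\theta_0\|^2/t^2$, so $\E(MI_{\mathcal E})\le Cs_0/\kappa_n^2$. At most $M$ statistics satisfy $W_j\le-t$, and at least $s_0-M$ relevant ones satisfy $W_j\ge t$. If $M\le qs_0/4$, then $1+M\le q(s_0-M)$, and all of the latter are selected. In every case, the fraction of relevant covariates that is missed is at most $4M/(qs_0)$. Taking expectations proves the theorem. \qed

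\medskip\noindent{\bf Proof of Theorem~\ref{thm:half}.}
\emph{Part (a).} Put $\sigma_0^2=\beta_0^\top\Sigma\beta_0$, $d=\Sigma\beta_0/\sigma_0$ and $N=\beta_0^\top x^\circ/\sigma_0$. The vector $x^\circ-dN$ is centered and independent of $(R,N,Y,\delta)$. Hence
\begin{equation}\label{eq:ell}
\Gamma=\rho(\Sigma-dd^\top)+\kappa dd^\top,\qquad\kappa=\E\{\mathrm{var}(RN\mid Y,\delta=1)\mid\delta=1\}>0.
\end{equation}
In particular, $\Gamma\succeq\min(\rho,\kappa)\Sigma$. For null $j$, we have $d^\top\Sigma^{-1}\mathbf e_j=0$, so $\Gamma\Sigma^{-1}\mathbf e_j=\rho\mathbf e_j$.

Let $F$ be the logistic distribution function and $b=\log(h_c/h_0)$. Then $\pi(r)=\PP(\delta=1\mid R=r)=\E F(r\sigma_0N-b)$. This equals $1/2$ at $b=0$ and decreases in $b$, so $\PP(\delta=0)-1/2$ has the sign of $b$. Since $F'$ is even and strictly decreasing on $(0,\infty)$, the derivative
\[
\pi'(r)=\sigma_0\E\big[N_+\{F'(r\sigma_0N-b)-F'(r\sigma_0N+b)\}\big]
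\]
also has the sign of $b$. So does $\rho-1=\cov\{R^2,\pi(R)\}/\pi$.

In the remaining parts, Conditions~\ref{c1} and~\ref{c2} hold, and constants may depend on the fixed quantities. We use Theorem~\ref{thm:couple} with $H_*=H$, and write $a$, $u$ and $\theta^+$ for the values at $G$.

\emph{Part (b).} Here $\rho>1$. Since $pe^{-C\lambda^2}\le k\le n^{-\gamma}p$, we have $\lambda^2\ge c\log n$. By \eqref{eq:H}, \eqref{eq:ell} and the identity $(I-D\Omega)\Sigma(I-\Omega D)=\Sigma-Q$, there is a vector $d'$ of bounded norm with
\[
H_{jj}=\pi\rho+O(d_j'^2),\qquad H_{j+p,j+p}=\pi\{\rho-(\rho-1)Q_{jj}\}+O(d_{j+p}'^2).
\]
Apart from $O(\lambda^2)$ coordinates, the original variables thus have score variance $\pi\rho+O(\lambda^{-2})$. The knockoffs have variance at most $(1-3c_0)^2\pi\rho$, for a constant $c_0\in(0,1/3)$.

Let $m=p\,\PP\{|N(0,\pi\rho)|>\lambda\}$. Then $m\asymp k/\lambda$, so $m/s_0$ exceeds every power of $L$. Put $e_j=(|G_j|-\lambda)_+$. Gaussian tail estimates give $\E\|e\|_r^r\asymp m\lambda^{-r}$ for $r=1,2,4$. By Gaussian concentration, $\|e\|^2\asymp m/\lambda^2$ with probability tending to one. Lemma~\ref{l:det}(c) and the inequality $|(Hu)_j|\ge e_j$ then give
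\[
\|u\|^2\asymp m/\lambda^2,\qquad\sum_je_j|u_j|\ge cm/\lambda^2 .
\]
Let $J=\{j:|u_j|>\eta\}$. By H\"older's inequality, the last sum is at most
\[
\eta\|e\|_1+|J|^{1/4}\|e\|_4\|u\|=o_P(m/\lambda^2)+|J|^{1/4}O_P(m^{3/4}/\lambda^2).
\]
Hence $m=O_P(|J|)$. On the other hand, a knockoff coordinate with $\theta_j^+\ne0$ has $|G_j|\ge(1-2c_0)\lambda$ or $|(Hu)_j|\ge c_0\lambda$. There are $o_P(m)$ coordinates of the first kind and $O_P(m/\lambda^4)$ of the second.

By Theorem~\ref{thm:couple}, $\wh\theta^+$ and $\theta^+$ differ by more than $\eta/2$ in $O_P(L^Ck^2/n)=o_P(m)$ coordinates. So $W$ has at least $|J|-o_P(m)$ positive entries and only $o_P(m)$ negative entries. With probability tending to one, Step 3 selects all positive entries. Since $s_0=o(m)$, the FDP tends to one in probability.

\emph{Part (c).} Here $\rho<1$. The matrix $H$ is block diagonal, and each coordinate of a null pair forms its own block. Its entry is $\sigma_1^2=\pi\rho$ for the original variable and $\sigma_2^2=\pi>\sigma_1^2$ for the knockoff. These coordinates of $a$ are independent. For a coordinate with entry $\sigma^2$ and $t\ge0$,
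\[
\PP(|a_j|\ge\lambda+t)=\PP\{|N(0,1)|\ge\lambda/\sigma+\sigma t\}.
\]
The bound $k\le\sqrt p$ gives $\lambda/\sigma_2\ge(\log p)^{1/2}$. Also $p\ge n^{2\gamma}$.

By Theorem~\ref{thm:couple}, $\|\wh\theta^+-\theta^+\|\le\eta/2$ with probability tending to one. For $t>0$, the number of nulls with $W_j\ge t$ is then at most $B^+(t)$, and the number with $W_j\le-t$ is at least $B^-(t)$, where
\begin{align*}
B^+(t)&=|\{j\in\So^c:|a_j|\ge\lambda+t-\eta\}|,\\
B^-(t)&=|\{j\in\So^c:|a_j|\le\lambda,\ |a_{j+p}|\ge\lambda+t+\eta\}|.
\end{align*}
Put $t_*=\lambda/(2\sigma_1\sigma_2)$. Since $\lambda/\sigma_1+\sigma_1t_*\ge1.5(\log p)^{1/2}$, we have $\E B^+(t_*)\to0$. For $0\le t\le t_*$,
\[
(\lambda/\sigma_1+\sigma_1t)-(\lambda/\sigma_2+\sigma_2t)\ge c\lambda .
\]
Shifts of order $\eta$ change these tail probabilities by bounded factors. Hence $\E B^+(t)\le p^{-2c_1}\E B^-(t+\eta)$ for some $c_1>0$.

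Apply Markov's inequality at the $O(L^3)$ points of $\eta\mathbb Z\cap[0,t_*]$. With probability tending to one, $B^+(t)\le p^{-c_1}\E B^-(t+\eta)$ at all of them. Where this mean is below $p^{c_1}$, it follows that $B^+(t)=0$. At the other grid points, Chernoff's bound shows that the binomial count $B^-(t+\eta)$ is at least half its mean. By monotonicity, $B^+(t)\le2p^{-c_1}B^-(t)$ for all $t>0$, with probability tending to one. On this event, $\mathrm{FDP}\le2qp^{-c_1}$. \qed

\end{document}
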